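# Stability and Selectivity in Probabilistic Rule Realization

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic rule prescribes a distribution on the clusters of a partition of a finite input space. When rules conflict, a realization may compromise on all of them, or select some and obey those exactly. We ask how selective a realization can be if it must vary continuously with the prescribed distributions. On an input space of size $n$, with any number of rules of at least three clusters each, we prove that every continuous method has an input on which it obeys at most $8\ln n$ rules. For rules with $m$ clusters the bound improves to $(1+o(1))\log_m n$ as $m\to\infty$. This is sharp, since a selection fixed in advance can obey $\lfloor\log_m n\rfloor$ rules. Without continuity the answer is exponentially larger: among all partitions into $m$ clusters, asymptotically $n/(m(m-1))$ can always be obeyed, and no more. A logarithmic bound also holds for approximate obedience, which separates the alternating solver of Yu, Li, and Varshney from the global optimum of their bi-convex problem. The proof bounds the Morse index of a log-sum-exp potential.

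## 1 Introduction

*Selectivity* is the ability to keep some of a set of conflicting principles intact and let the others go. *Stability* is the property that a small revision of the principles causes only a small revision of the outcome. Both are desirable when the principles are probabilistic rules learned from data. The first makes the outcome interpretable, and the second keeps it from hinging on the last digit of an estimate.

Yu, Li, and Varshney [1] model a rule as a distribution on a partition of an input space, with music composition as their main example. They contrast two ways of realizing inconsistent rules. Regularized least squares is stable, but typically satisfies no rule exactly. Their bi-convex model instead imitates a composer who follows some rules and breaks the rest. This raises the question of whether any method has both properties: *how many rules can a stable realization promise to obey?*

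Two lines of work are nearby. The first concerns *computation*: finding a largest consistent subsystem of linear equations is NP-hard, even approximately [2]. This does not constrain a continuous map that is expensive to evaluate. The second concerns *topology*, which limits continuous preference aggregation [3], continuous parameter selection in approximation [4], the stability of regression [5], and list-replicable learning [6]. Our question is in this tradition, but we know of no earlier bound on the number of constraints that continuity forces a method to give up. One cannot simply exhibit a highly inconsistent input, because in the systems below *every* input has a large consistent subsystem. The bad input has to depend on the method.

Our main contribution is a logarithmic bound for all stable methods, independent of the number of rules. Its order is optimal for every rule size $m\ge3$, and its leading constant is optimal as $m$ grows. We also determine the asymptotically best guarantee of unrestricted methods, which is linear. We then locate the bi-convex model between the two: its alternating solver is subject to the logarithmic bound, while its global optimum is not.

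## 2 The Formalism: Rule, Realizer, and Guarantee

**Probabilistic Rule System** Following [1], let $\mathcal X$ be an input space of size $n$, and let $\Delta^n$ be the simplex of distributions on it. Fix $K$ partitions of $\mathcal X$. The $r$th has $m_r$ non-empty clusters and incidence matrix $A^{(r)}\in\{0,1\}^{m_r\times n}$. A *rule* of *size* $m_r$ is this partition together with a *target* $b^{(r)}\in\Delta^{m_r}$. A distribution $p$ *obeys* the rule if $A^{(r)}p=b^{(r)}$, and *nearly obeys* it if $\|A^{(r)}p-b^{(r)}\|_1\le 1/4$. We write $H(p)$ for Shannon entropy in nats.

**Realizer and Stability** We hold the partitions fixed and let the targets $b=(b^{(1)},\dots,b^{(K)})$ vary. A *realizer* is any map

$$f:\Delta^{m_1}\times\cdots\times\Delta^{m_K}\to\Delta^n .$$

It is *stable* if it is continuous. We impose no Lipschitz constant and no limit on computation. The set of obeyed rules may change with $b$, since only the output distribution must vary continuously.

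**Guarantee** The *guarantee* of $f$ is the minimum, over $b$, of the number of rules obeyed by $f(b)$. Adding partitions cannot lower the best guarantee, because a realizer may ignore them. So the most favorable system of distinct partitions of size $m$ is the *complete system*, which contains all of them. We denote its best guarantee by $k_{\rm any}(n,m)$ over all realizers, and by $k_{\rm stable}(n,m)$ over stable ones.

## 3 Limits of Stable Rule Selection

There is a simple stable way to obey $k=\lfloor\log_m n\rfloor$ rules of the complete system. Identify $m^k$ points of $\mathcal X$ with the words in $[m]^k$, and take $k$ partitions that sort these points by their respective letters. Output the product of the $k$ targets. We call this *fixed selection*, since the choice of rules ignores $b$.

**Main Results** The next two theorems show that a stable realizer gains little by adapting its selection to $b$, whereas an unrestricted one gains exponentially. All proofs are in the supplementary material.

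**Theorem 1.** *There are constants $c_m\ge 1/8$ for $m\ge3$, with $c_m=\ln m-O(\ln\ln m)$ as $m\to\infty$, such that the following holds. Let $f$ be a stable realizer for any partitions of sizes $m_1,\dots,m_K\ge3$.*

*(1) There are targets $b$ for which $p=f(b)$ satisfies*

$$\sum_{r:\ p\text{ obeys rule }r}c_{m_r}\ \le\ \ln n-H(p). \tag{1}$$

*In particular, $p$ obeys at most $8\ln n$ rules.*

*(2) There are targets $b$ for which $f(b)$ nearly obeys at most $32\ln n$ rules.*

**Theorem 2.** *Let $n\ge m\ge3$, and consider the complete system.*

*(1) $\lfloor\log_m n\rfloor\le k_{\rm stable}(n,m)\le(\ln n)/c_m$.*

*(2) For fixed $m$ and $n\to\infty$,*

$$\frac{n}{m(m-1)}-O\big(\sqrt{n\ln n}\big)\ \le\ k_{\rm any}(n,m)\ \le\ \left\lceil\frac{\lfloor n/m\rfloor}{m-1}\right\rceil .$$

*(3) For all targets, some distribution nearly obeys at least $m^{n-m}/(4m+1)^m$ rules.*

**Interpretation** Inequality (1) is an entropy budget. At the bad targets, every obeyed rule costs at least $c_{m_r}$ nats of diversity, and only $\ln n$ nats are available. Since $c_m/\ln m\to1$, fixed selection is asymptotically optimal for large rules, up to rounding. For near obedience the contrast is wider still: an unrestricted realizer handles a constant fraction of the exponentially many rules, while a stable one can guarantee only $O(\ln n)$.

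The counts in Thm. 1 also hold with $n$ replaced by the size of the *de-overlap* of [1], the common refinement of the partitions. It suffices to apply the theorem to the induced distribution on its cells.

**Proof Idea** We move each target over a sphere and give each rule one extra coordinate that records how well it is obeyed. A stable realizer then traces a graph over the product of the spheres. We build a potential that is large wherever many rules are obeyed, and show that its high superlevel sets have too little homology to contain such a graph. Bounding homology through Morse indices is the method of Andreotti and Frankel [7]. Here the index bound comes from the trace of a covariance matrix.

## 4 Consequences for the Bi-Convex Model

The model of [1] puts a weight on every rule component, with $w_{g_r}$ denoting the weights of rule $r$. With $A$ and $b$ stacked, it minimizes

$$\sum_i w_i(Ap-b)_i^2+\lambda_pP_p(p)+\lambda_w\Big(\alpha\sum_r\sqrt{m_r}\,\|w_{g_r}\|_2+(1-\alpha)\|w\|_2^2\Big) \tag{2}$$

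over probability vectors $p$ and $w$. Here $P_p(p)\in[0,1]$ is the sum of the squared masses of the de-overlap cells.

### 4.1 The Alternating Solver: Stable

One round of the solver minimizes (2) in $p$, spreading mass uniformly within each de-overlap cell, and then minimizes (2) in $w$.

**Proposition 1.** *Let $\lambda_p,\lambda_w>0$ and $0\le\alpha<1$. Any fixed number of rounds from a fixed initial weight defines a stable realizer.*

### 4.2 The Global Optimum: Selective

**Proposition 2.** *Fix $m\ge3$, $0<\alpha<1$, and $\lambda_w>0$, and let $0\le\lambda_p\le1/n$. On the complete system, every global minimizer of (2) nearly obeys $\Omega(n)$ rules, uniformly over the targets.*

Take $n$ large and $0<\lambda_p\le1/n$. However many rounds are scheduled, Thm. 1 gives targets at which the solver nearly obeys $O(\ln n)$ rules, while every global optimum nearly obeys $\Omega(n)$. It also follows that no choice of globally optimal $p$ is continuous in $b$. A different penalty cannot remove the jumps and keep the guarantee, because Thm. 1 covers every continuous method.

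## 5 Discussion

**Generality of the Bound** Thm. 1 applies to strictly convex relaxations whose objective is jointly continuous in $p$ and $b$, and to neural networks with continuous activations, whatever their size. Its core, Lemma 2 below, involves only bounded vector-valued features. So it can also be used when a rule prescribes a group of expectations, as in the sensor example of [1].

**Worst Case versus Typical Case** The targets in Thm. 1(2) form a non-empty relatively open set, since failing to nearly obey a rule is an open condition. We give no lower bound on its volume. A stable realizer may still be highly selective on most inputs.

**Binary Rules** The proof needs a sphere of targets of dimension at least one, and hence three clusters. The other bounds in Thm. 2 remain valid for $m=2$ and give

$$\lfloor\log_2n\rfloor\le k_{\rm stable}(n,2)\le\lfloor n/2\rfloor .$$

We do not know the true order in this case. For fixed $m\ge3$, the best constant in front of $\ln n$ also remains open.

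## References

[1] H. Yu, T. Li, and L. R. Varshney, "Probabilistic rule realization and selection," in *Proc. NIPS*, 2017. arXiv:1709.01674.

[2] E. Amaldi and V. Kann, "The complexity and approximability of finding maximum feasible subsystems of linear relations," *Theor. Comput. Sci.*, vol. 147, 1995.

[3] G. Chichilnisky, "Social choice and the topology of spaces of preferences," *Adv. Math.*, vol. 37, 1980.

[4] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[5] S. P. Ellis, "Instability of least squares, least absolute deviation and least median of squares linear regression," *Statist. Sci.*, vol. 13, 1998.

[6] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff, "Local Borsuk-Ulam, stability, and replicability," in *Proc. STOC*, 2024. arXiv:2311.01599.

[7] A. Andreotti and T. Frankel, "The Lefschetz theorem on hyperplane sections," *Ann. Math.*, vol. 69, 1959.

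[8] J. Milnor, *Morse Theory*. Princeton University Press, 1963.

[9] M. G. Karpovsky and V. D. Milman, "Coordinate density of sets of vectors," *Discrete Math.*, vol. 24, 1978.

# Supplementary Material

## 1 Proofs of Main Theorems

Throughout, $|\cdot|$ is the Euclidean norm of a vector and $S^d\subset\mathbb R^{d+1}$ is the unit sphere. We use two standard facts [8, Cor. 6.8 and Thm. 3.5].

- On a compact subset of a manifold, a smooth function can be approximated in $C^2$ by *Morse functions*, whose critical points are all non-degenerate.
- If a Morse function has compact sublevel sets, its domain has the homotopy type of a CW complex with one cell per critical point. The dimension of the cell is the number of negative eigenvalues of the Hessian.

Three lemmas prepare the proof of Thm. 1.

**Lemma 1.** Let $U$ be a compact smooth manifold without boundary, and let $G$ be a smooth function on $\mathbb R^K\times U$ with compact superlevel sets. Suppose that at every critical point with $G>a$, the Hessian has at least $K+1$ negative eigenvalues. Then for every continuous $\tau:U\to\mathbb R^K$ there is $u\in U$ with $G(\tau(u),u)\le a$.

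*Proof of Lemma 1.* Assume not. Then $G\ge a+3\epsilon$ on the graph of $\tau$, for some $\epsilon>0$. Let $d=\dim U$, and let $C$ be the compact set $\{G\ge a+\epsilon\}$.

Choose a Morse function $\tilde G$ such that $|\tilde G-G|<\epsilon$ on $C$, and such that its Hessian has at least $K+1$ negative eigenvalues at each of its critical points in $C$. Any sufficiently close $C^2$ approximation will do. Indeed, critical points of the approximations in $C$ can accumulate only at critical points of $G$, and having $K+1$ negative eigenvalues is an open condition.

The set $W=\{z\in C:\tilde G(z)>a+2\epsilon\}$ lies in the interior of $C$, so it is open. It contains the graph of $\tau$. On $W$, the function $-\ln(\tilde G-a-2\epsilon)$ is Morse and has compact sublevel sets. At each critical point its Hessian has at most $(K+d)-(K+1)=d-1$ negative eigenvalues. Hence $H_d(W;\mathbb Z_2)=0$.

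However, the identity of $U$ factors through $W$, as $u\mapsto(\tau(u),u)\mapsto u$. This contradicts $H_d(U;\mathbb Z_2)\ne0$. □

**Lemma 2.** For $r=1,\dots,K$, let $d_r\ge1$ and let $v_r:\mathcal X\to\mathbb R^{d_r+1}$ satisfy $|v_r(x)|\le1$. Put $U=S^{d_1}\times\cdots\times S^{d_K}$. For every continuous $p:U\to\Delta^n$ there is $u\in U$ such that

$$H(p(u))+\frac12\sum_{r=1}^K d_r\,s_r(u)^2\le\ln n,\qquad\text{where } s_r(u)=\max\{0,\langle u_r,\mathbb E_{p(u)}v_r\rangle\}. \tag{3}$$

*Proof of Lemma 2.* Fix $0<\eta<1$ and $0<\delta<\eta/K$, and set $\kappa_r=(1-\eta)d_r$. For $(\tau,u)\in\mathbb R^K\times U$, write

$$\rho_r=\tau_r^2+\delta^2,\qquad y_r=\rho_ru_r,$$

and define

$$G(\tau,u)=\ln\sum_{x\in\mathcal X}\exp\Big(\sum_r\langle y_r,v_r(x)\rangle\Big)-\sum_r\Big(\frac{\rho_r^2}{2\kappa_r}+\delta\rho_r\Big).$$

We have $G\le\ln n+\sum_r(\rho_r-\rho_r^2/(2\kappa_r))$. So the superlevel sets of $G$ are compact, and

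$$G(0,u)\le\ln n+K\delta^2\quad\text{for all }u. \tag{4}$$

We will show that the Hessian has at least $K+1$ negative eigenvalues at every critical point with $\tau\ne0$.

*Step 1: the Hessian.* Fix such a critical point. Let $\nu$ be the distribution on $\mathcal X$ proportional to $\exp(\sum_r\langle y_r,v_r(x)\rangle)$. Since $\rho_r>0$, stationarity in $u_r$ gives $\mathbb E_\nu v_r=\mu_ru_r$ for some real $\mu_r$. Stationarity in $\tau_r$ gives

$$\tau_r\,\sigma_r=0,\qquad\text{where }\sigma_r=\mu_r-\rho_r/\kappa_r-\delta .$$

Move each $\tau_r$ with constant velocity $\dot\tau_r$, and each $u_r$ along a great circle with velocity $\dot u_r\perp u_r$. Then $\dot\rho_r=2\tau_r\dot\tau_r$, $\ddot\rho_r=2\dot\tau_r^2$, and $\ddot u_r=-|\dot u_r|^2u_r$. It follows that

$$|\dot y_r|^2=\dot\rho_r^2+\rho_r^2|\dot u_r|^2,\qquad\langle\ddot y_r,\mathbb E_\nu v_r\rangle=\mu_r(\ddot\rho_r-\rho_r|\dot u_r|^2).$$

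The Hessian is therefore the quadratic form

$$\ddot G=\operatorname{Var}_\nu\Big(\sum_r\langle\dot y_r,v_r\rangle\Big)-\sum_rQ_r,\qquad Q_r=\frac{\dot\rho_r^2}{\kappa_r}+\mu_r\rho_r|\dot u_r|^2-2\sigma_r\dot\tau_r^2. \tag{5}$$

*Step 2: a subspace for each rule.* We choose a subspace $V_r$ of velocities $(\dot\tau_r,\dot u_r)$ and a number $\theta_r\ge0$ such that, on $V_r$, the form $Q_r$ is positive definite and

$$|\dot y_r|^2\le\theta_rQ_r. \tag{6}$$

(a) Suppose $\tau_r\ne0$. Then $\sigma_r=0$ and $\mu_r>\rho_r/\kappa_r$, so $Q_r\ge|\dot y_r|^2/\kappa_r$. The map $(\dot\tau_r,\dot u_r)\mapsto\dot y_r$ is injective. Take $V_r$ to be the whole space, of dimension $d_r+1$, and $\theta_r=\kappa_r$.

(b) Suppose $\tau_r=0$ and $\mu_r\le\delta$. Then $\sigma_r<0$. Take $V_r$ to be the line $\dot u_r=0$. On it, $Q_r=-2\sigma_r\dot\tau_r^2$ and $\dot y_r=0$, so we may take $\theta_r=0$.

(c) Suppose $\tau_r=0$ and $\mu_r>\delta$. Take $V_r$ to be any line with $\dot\tau_r=0$, which exists because $d_r\ge1$. On it, $Q_r\ge\delta^3|\dot u_r|^2$ and $|\dot y_r|^2=\delta^4|\dot u_r|^2$, so we may take $\theta_r=\delta$.

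Thus $\dim V_r-\theta_r$ is at least $1+\eta$ in case (a), and at least $1-\delta$ otherwise. Case (a) occurs because $\tau\ne0$, so

$$\sum_r(\dim V_r-\theta_r)\ge K+\eta-K\delta>K. \tag{7}$$

*Step 3: the trace bound.* Equip $V_r$ with the inner product $Q_r$ and choose an orthonormal basis $(e_{rj})_j$. By (6), the linear map $L_r:(\dot\tau_r,\dot u_r)\mapsto\dot y_r$ has operator norm at most $\sqrt{\theta_r}$ on $V_r$.

In these bases, the restriction of (5) to $\bigoplus_rV_r$ has matrix $\Sigma-I$, where $\Sigma$ is the covariance matrix of the variables $\langle L_re_{rj},v_r\rangle$ under $\nu$. Its trace satisfies

$$\operatorname{tr}\Sigma\le\sum_r\mathbb E_\nu\sum_j\langle L_re_{rj},v_r\rangle^2=\sum_r\mathbb E_\nu\|L_r^*v_r\|^2\le\sum_r\theta_r .$$

Since $\Sigma$ is positive semidefinite, at most $\sum_r\theta_r$ of its eigenvalues are $\ge1$. By (7), $\Sigma-I$ has more than $K$ negative eigenvalues. So does the full Hessian.

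*Step 4: the graph.* By (4) and Step 3, Lemma 1 applies with $a=\ln n+K\delta^2$. Take the continuous map $\tau_r(u)=\sqrt{\kappa_rs_r(u)}$. Then

$$\min_uG(\tau(u),u)\le\ln n+K\delta^2.$$

The Gibbs inequality $\ln\sum_xe^{h(x)}\ge H(p)+\mathbb E_ph$ gives

$$G(\tau(u),u)\ge H(p(u))+\sum_r\Big(\rho_r\langle u_r,\mathbb E_{p(u)}v_r\rangle-\frac{\rho_r^2}{2\kappa_r}-\delta\rho_r\Big),$$

with $\rho_r=\kappa_rs_r(u)+\delta^2$. As $\delta\to0$, the right side converges uniformly to $H(p(u))+\frac12\sum_r\kappa_rs_r(u)^2$. The minimum of this function is therefore at most $\ln n$. Letting $\eta\to0$ and using the compactness of $U$ proves (3). □

To apply Lemma 2 to partitions, we place the clusters on a sphere. A *$(d,\gamma)$-probe* of size $m$, where $d\ge1$ and $\gamma>0$, consists of points $z_1,\dots,z_m\in S^d$ and a continuous map $\beta:S^d\to\Delta^m$ such that

$$\sum_i\beta_i(u)\langle u,z_i\rangle\ge\gamma\quad\text{for all }u\in S^d. \tag{8}$$

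**Lemma 3.** Every size $m\ge3$ has a $(1,1/2)$-probe. Every sufficiently large size $m$ has a $(d,\gamma)$-probe with $d=\lceil\ln^2m\rceil$ and $d\gamma^2/2\ge\ln m-3\ln d-3$.

*Proof of Lemma 3.* Let $z_1,z_2,z_3$ be equally spaced on the circle, and put $\beta_i(u)=(1+\langle u,z_i\rangle)/3$ for $i\le3$. For $i>3$, put $\beta_i=0$ and choose $z_i$ arbitrarily. The identities $\sum_{i\le3}z_i=0$ and $\sum_{i\le3}\langle u,z_i\rangle^2=3/2$ give the first claim.

The second claim is a standard random covering argument. Let $L=\ln(m/d^3)$, which is positive for large $m$, and define $t\in(0,1)$ by $(1-t^2)^{d/2}=e^{-L}$. Write $\omega_d$ for the volume of the unit ball in $\mathbb R^d$.

The cap $\{z\in S^d:\langle u,z\rangle\ge t\}$ projects onto a $d$-dimensional ball of radius $\sqrt{1-t^2}$, so its area is at least $\omega_de^{-L}$. The sphere has area $(d+1)\omega_{d+1}\le4d\,\omega_d$. The cap thus has probability at least $d^2/(4m)$ under the uniform measure.

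Take a $(1/d)$-net of $S^d$ with at most $(2d+1)^{d+1}$ points, and draw $z_1,\dots,z_m$ independently and uniformly. The probability that the cap around some net point contains no $z_i$ is at most $(2d+1)^{d+1}e^{-d^2/4}$, which is less than 1 for large $m$. So we can choose the $z_i$ such that

$$\max_i\langle u,z_i\rangle\ge t-1/d\quad\text{for all }u\in S^d .$$

Set $\gamma=t-2/d$, and let $\beta_i(u)$ be proportional to $\max\{0,\langle u,z_i\rangle-\gamma\}$. This map is well defined and continuous, and it satisfies (8). Finally,

$$\frac{dt^2}2=\frac d2\big(1-e^{-2L/d}\big)\ge L-\frac{L^2}d\ge L-1 .$$

Hence $\gamma>0$ for large $m$, and $d\gamma^2/2\ge dt^2/2-2t\ge L-3$. □

*Proof of Theorem 1.* For part (1), let $c_m=\ln m-3\ln\lceil\ln^2m\rceil-3$ whenever the second probe of Lemma 3 is available and this value exceeds $1/8$. Otherwise let $c_m=1/8$. Each rule $r$ then has a $(d_r,\gamma_r)$-probe $(z^{(r)},\beta^{(r)})$ with $d_r\gamma_r^2/2\ge c_{m_r}$.

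Put $v_r(x)=z^{(r)}_i$ when $x$ lies in the $i$th cluster of partition $r$, and define

$$b(u)=\big(\beta^{(1)}(u_1),\dots,\beta^{(K)}(u_K)\big),\qquad p(u)=f(b(u)).$$

The map $p$ is continuous, so Lemma 2 supplies a point $u$ satisfying (3). Moreover,

$$\langle u_r,\mathbb E_{p(u)}v_r\rangle=\sum_i\big(A^{(r)}p(u)\big)_i\,\langle u_r,z_i^{(r)}\rangle. \tag{9}$$

If $p(u)$ obeys rule $r$, then (8) and (9) give $s_r(u)\ge\gamma_r$. The rule thus contributes at least $c_{m_r}$ to (3), which proves (1) with $b=b(u)$.

For part (2), use the $(1,1/2)$-probe for every rule. If rule $r$ is nearly obeyed, then (9) gives $s_r(u)\ge1/2-1/4$. The rule thus contributes at least $1/32$ to (3). □

For Thm. 2 we use the multi-letter Sauer–Shelah lemma of Karpovsky and Milman [9]: if $\mathcal F\subset[m]^N$ and

$$|\mathcal F|>\sum_{i<s}\binom Ni(m-1)^{N-i},$$

then there are $s$ coordinates on which $\mathcal F$ exhibits all $m^s$ patterns.

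*Proof of Theorem 2.* Part (1) follows from fixed selection and Thm. 1.

For the remaining lower bounds, fix distinct points $x_1,\dots,x_m$ and let $N=n-m$. Each word $a\in[m]^N$ assigns the other points to clusters. With $x_i$ placed in cluster $i$, these words describe $m^N$ distinct partitions. Write $b(a)$ for the corresponding target, indexed in this cluster order. For $1/h$ an integer, we sort targets into the $(1/h+1)^m$ grid cells $\prod_i[\ell_i,\ell_i+h)$, where $\ell_i\in\{0,h,\dots,1\}$.

For part (3), take $h=1/(4m)$. Some cell contains $b(a)$ for at least $m^N/(4m+1)^m$ words, and these targets are within $1/4$ of one another in $\ell_1$. Choose one of them and use it as a distribution on $x_1,\dots,x_m$. This distribution nearly obeys all the rules in the cell.

For the lower bound in part (2), take $h=1/(mn)$. Some cell, with lower corner $\ell$, contains the targets of a family $\mathcal F$ of at least $m^N/(mn+1)^m$ words. Let

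$$s=\big\lfloor N/m-\sqrt{mN\ln n}\big\rfloor,\qquad k=\lfloor s/(m-1)\rfloor,$$

with $n$ large enough that $k\ge1$. Hoeffding's inequality gives

$$\sum_{i<s}\binom Ni(m-1)^{N-i}=m^N\Pr\{\mathrm{Bin}(N,1/m)<s\}\le m^Nn^{-2m}<|\mathcal F|.$$

So $\mathcal F$ exhibits every pattern on some $s$ points. Among them choose distinct points $x_{j,i}$, for $1\le j\le k$ and $2\le i\le m$.

The cell contains a probability vector, so after relabeling the clusters we may assume $\ell_1>1/m-h$. For each $j$, choose $a^j\in\mathcal F$ that puts every $x_{j,i}$ in cluster $i$, and every $x_{j',i}$ with $j'\ne j$ in cluster 1. Define

$$p(x_i)=\ell_i,\qquad p(x_{j,i})=b_i(a^j)-\ell_i\in[0,h)\qquad(2\le i\le m,\ 1\le j\le k),$$

and put the remaining mass on $x_1$. This mass is non-negative: since $\sum_i\ell_i\le1$, it is at least

$$\ell_1-sh>1/m-(s+1)h\ge0 .$$

Each cluster $i\ge2$ of $a^j$ has mass exactly $b_i(a^j)$, and hence so does cluster 1. Thus $p$ obeys $k$ distinct rules, which is the claimed lower bound.

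For the upper bound in part (2), number the partitions $r=1,\dots,K$ and set $\varepsilon_r=(mn)^{r-K-1}$. Let $C_r$ be a smallest cluster of partition $r$. Give each of its other clusters target mass $\varepsilon_r$, and give $C_r$ the rest.

Suppose $p$ obeys the rules $r_1<\dots<r_k$. For each $j\ge2$, each of the $m-1$ clusters of rule $r_j$ other than $C_{r_j}$ contains a point with mass in $[\varepsilon_{r_j}/n,\varepsilon_{r_j}]$. These intervals are disjoint, because $\varepsilon_r/n=m\varepsilon_{r-1}$. There is also a point of mass at least $1/n=m\varepsilon_K$.

We have found $(k-1)(m-1)+1$ distinct points, each of mass at least $m\varepsilon_{r_1}$. The total mass outside $C_{r_1}$ is only $(m-1)\varepsilon_{r_1}$, so all of them lie in $C_{r_1}$. Therefore $(k-1)(m-1)+1\le\lfloor n/m\rfloor$, which is the claimed upper bound. □

## 2 Proofs for the Bi-Convex Model

*Proof of Proposition 1.* For fixed $w$, objective (2) is a strictly convex function of the de-overlap cell masses. For fixed $p$, it is strictly convex in $w$. Each update is thus the unique minimizer of a jointly continuous function over a fixed compact set. Such a minimizer depends continuously on the parameters, here $b$ and the previous iterate. Uniform spreading within cells is linear, and a finite composition of continuous maps is continuous. □

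*Proof of Proposition 2.* Implied constants depend only on $m$, $\alpha$, and $\lambda_w$. By Thm. 2, some distribution obeys $k=\Omega(n)$ rules. Pair it with the uniform weight on their $km$ components. This shows that the minimum of (2) is at most

$$\lambda_w\alpha+\frac{\lambda_w(1-\alpha)}{km}+\lambda_p=\lambda_w\alpha+O(1/n).$$

Let $(p,w)$ be a global minimizer, and write $e^{(r)}=A^{(r)}p-b^{(r)}$. Subtract $\lambda_w\alpha=\lambda_w\alpha\|w\|_1$ from the objective and drop the non-negative term $\lambda_pP_p(p)$. This gives

$$\sum_r\Big[\sum_i(w_{g_r})_i\big(e^{(r)}_i\big)^2+\lambda_w\alpha\big(\sqrt m\,\|w_{g_r}\|_2-\|w_{g_r}\|_1\big)\Big]+\lambda_w(1-\alpha)\|w\|_2^2=O(1/n). \tag{10}$$

Each bracket is non-negative and homogeneous of degree one in $w_{g_r}$. When $\|w_{g_r}\|_1=1$, it vanishes only if $w_{g_r}$ is uniform and $e^{(r)}=0$. By compactness, there is a constant $c>0$ such that the bracket is at least $c\|w_{g_r}\|_1$ whenever $1/4\le\|e^{(r)}\|_1\le2$.

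By (10), the rules that are not nearly obeyed therefore carry total weight $O(1/n)$. If $R$ rules are nearly obeyed, they carry weight at least $1/2$ for large $n$. The Cauchy–Schwarz inequality and (10) now give

$$1/4\le Rm\,\|w\|_2^2=O(R/n),$$

so $R=\Omega(n)$. □
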